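# Mo′ States, One Policy: Emergency Stops and Exploration under Single-Policy Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

An emergency stop (e-stop) lets a learner ignore most of its environment. The standard guarantees for exploration under coverability do not: they require a function class that describes the consequences of bad actions as well as good ones. We show that describing one good policy is enough. If the class is Bellman complete for a single unknown policy, then about $W^2/\epsilon^3$ episodes suffice to match that policy to within $\epsilon$, up to a factor of the horizon and logarithms. Here $W$ is the total coverability of what the e-stop leaves reachable. No demonstrations, simulator access or bound on the number of states is needed. We prove a lower bound with the same dependence on $W$ and $\epsilon$, so the usual $\epsilon^{-2}$ rate is unattainable. If the class contains the transition law of that one policy, we obtain the minimax regret $\tilde O(\sqrt{WK})$ over $K$ episodes.

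## 1 Introduction

We ask how much of an environment a learner must be able to represent in order to act well in it. Ainsworth, Barnes and Srinivasa [1] gave an answer for tabular problems. They end each roll-out when it leaves a support set $\hat{\mathcal S}$, chosen by a supervisor or built from expert observations. The cost of learning then depends on $|\hat{\mathcal S}|$, and the rest of the environment can be arbitrary.

In high-dimensional problems the support set is itself enormous, and the learner must generalize. The number of states can be replaced by *coverability*, provided that the function class is *Bellman complete* [2]. This requires the class to contain the expected next value of each of its members after every action. It therefore has to describe all the ways in which a task can go wrong. Adding an e-stop can even destroy completeness, because the backups now depend on the supervisor's unknown stopping rule.

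We require completeness only for the actions of one good policy, which we call the expert. The learner never sees this policy and does not know which member of its class it is.

Our method separates a candidate's Bellman errors into two kinds. Errors made where the candidate agrees with the expert can be learned by regression. Errors made elsewhere may be unlearnable, but an unlearnable error is evidence against every hypothesis that recommends the same action. We let the hypotheses vote on actions and trigger an e-stop when the vote is too small. Coverability makes such stops rare, and every other failure refutes many hypotheses at once.

Our contributions are organized as follows.

- In Section 4.1 we prove that single-policy completeness and coverability suffice for online learning. We determine the sample complexity to be $W^2/\epsilon^3$, up to a factor of the horizon and logarithms.
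- In Sections 4.2 and 4.3 we show that the guarantee holds under any supervisor whose support set is invariant under the expert. Without invariance, a supervisor who never stops the expert can make learning exponentially harder.
- In Section 5 we show that a model of one policy gives the optimal $\sqrt K$ regret, and can be combined with any e-stop learned from observation.
- In Section 6 we compare these assumptions.

## 2 Related Work

Xie et al. [2] introduced coverability. They proved that GOLF [3] has regret $\tilde O(H\sqrt{C_{\rm cov}K\log|\mathcal F|})$ when $\mathcal F$ is Bellman complete at all state-action pairs, and raised the question of whether completeness is needed. Later results replace it with a class of density ratios covering all candidate policies [4], a model of the whole environment [5], or the ability to return to visited states [6]. Realizability suffices under low Bellman rank [7], which coverability does not imply [2]. A policy class and coverability alone do not suffice [8, 9, 10]. To our knowledge, no previous polynomial guarantee under coverability alone, with ordinary episodic access, confines its representation assumption to one policy.

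The closest assumption comes from imitation learning. FAIL [11] learns from state-only demonstrations using a class that is closed under the expert's Bellman operator. Song et al. [12] build on FAIL to combine observations with rewards. For deterministic experts, our result shows that the demonstrations can be dropped when the environment is coverable. Pronovost et al. [13] study e-stop feedback when the reward is unavailable.

Appel and Kosoy [14] develop a general regret theory for partially specified models, with applications to linear bandits and tabular problems. Their estimator is a market in which models place bets. Section 5 also uses bets, constructed here to give an explicit bound in terms of the true environment's coverability.

Several of our tools are standard. The squared-loss test is from [15, 3], and the telescoping of Bellman errors is from [7]. Weighting by inverse votes comes from EXP4 [16], and scoring a hypothesis only where it makes a prediction comes from the specialists framework [17]. Section 5 uses a variance bonus as in [18] and an optimism bonus as in [19].

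## 3 Problem setup

Let $M$ be an episodic MDP with horizon $H$, countable state and action sets, and initial state $s_1$. States include the time step, and episodes end in $s_{\rm term}$. Rewards are nonnegative and sum to at most $1$ along every path. An additional action $\perp$ ends the episode with no further reward. We write $J(\pi)$ for the expected return and
$$(\mathcal TV)(s,a)=\mathbb E[r+V(s')\mid s,a].$$
The learner can only run episodes from $s_1$.

The learner has $N\ge2$ *hypotheses*. Hypothesis $j$ consists of a deterministic policy $\pi_j:\mathcal S\to\mathcal A\cup\{\perp\}$ and a claimed value $V_j:\mathcal S\to[0,1]$. We set $V_j=0$ at $s_{\rm term}$ and wherever $\pi_j=\perp$. The learner also has a finite class $\mathcal G$ of functions $\mathcal S\to[0,2]$. By enlarging $\mathcal G$, we assume that it contains every $V_j$.

**Assumption 3.1 (single-policy completeness).** There are an unknown index $e$ and functions $g_1,\dots,g_N\in\mathcal G$ such that, whenever $\pi_e(s)\neq\perp$,
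$$V_e(s)=(\mathcal TV_e)(s,\pi_e(s)),\qquad g_j(s)=(\mathcal TV_j)(s,\pi_e(s))\quad\text{for all }j.$$

The first equation says that $V_e$ is the true value of $\pi_e$. Nothing is assumed about other actions, or about states where $\pi_e$ stops. The expert need not be optimal.

For example, suppose that $\pi_e\in\Pi$ and that a value class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ is closed under the Bellman operator of $\pi_e$. This is the usual condition for *evaluating* $\pi_e$ by regression. It gives Assumption 3.1 with hypotheses $\Pi\times\mathcal F$ and $\mathcal G=\mathcal F$. The completeness assumption of [2] also implies Assumption 3.1, with $N=|\mathcal F|$ and $|\mathcal G|\le|\mathcal F|^2$.

For $z=(s,a)$ with $a\ne\perp$, let $\chi_j(z)=\mathbb I\{\pi_j(s)=a\}$. Let $h_j(z)$ be the probability that a roll-out of $\pi_j$ hits $z$. The learner knows a number $W\ge1$ such that
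$$\sum_z\mu(z)\le W,\qquad \mu(z):=\max_jh_j(z).\tag{1}$$
It does not know $\mu$. One can take $W=HC_{\rm cov}$, where $C_{\rm cov}$ is the coverability coefficient of [2] for the policies $\pi_j$. In a block MDP with $S$ latent states per step, one can take $W=HS|\mathcal A|$, however many observations there are.

Given a support set $\hat{\mathcal S}\ni s_1$, the e-stop MDP $\widehat M$ of [1] redirects every transition that leaves $\hat{\mathcal S}\cup\{s_{\rm term}\}$ to $s_{\rm term}$, with no reward. In $\widehat M$ one can take $W=|\hat{\mathcal S}||\mathcal A|$. If every transition into $s$ has probability at most $\nu(s)$, one can also take $W=|\mathcal A|(1+\nu(\hat{\mathcal S}))$. In noisy systems, then, $W$ is controlled by the volume of the support set.

## 4 Learning with e-stop interventions

### 4.1 The sample complexity of single-policy completeness

Algorithm 1 takes a target value $v$ and looks for a policy that nearly achieves it. For $\epsilon,\delta\in(0,1/2]$, its parameters are
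$$\tau=\frac{\epsilon}{256W},\qquad \Phi=\lceil\log_2(1/\epsilon)\rceil(\lfloor\log_2N\rfloor+1),\qquad R=\Big\lceil\frac2\tau+4\log\frac{2\Phi}\delta\Big\rceil,$$
$$\beta=\log\frac{16\Phi RN^2|\mathcal G|}{\delta},\qquad m=\Big\lceil\frac{2^{19}HW\beta}{\tau\epsilon^2}\Big\rceil,\qquad b=\Big\lceil\frac{64H\beta}{\tau\epsilon}\Big\rceil.$$

> **Algorithm 1: VotingEStop($v$)**
>
> Set $\mathcal J=\{j:V_j(s_1)\ge v\}$ and run the following phase $\lfloor\log_2N\rfloor+1$ times. Report failure if $\mathcal J$ is ever empty or the phases run out.
>
> 1. **Vote.** Fix $n=|\mathcal J|$ for this phase. The vote for $z$ is $w(z)=\frac1n\sum_{k\in\mathcal J}\chi_k(z)$, computed from the current $\mathcal J$. Stop every roll-out just before it would execute a pair with $w(z)<\tau$.
> 2. **Survey.** Collect $m$ roll-outs, each from a fresh uniform member of $\mathcal J$. Let $D_{jk}$ consist of the transitions $(s,a,r,s')$ with $\pi_j(s)=\pi_k(s)=a$, and let $L_{jk}(f)=\sum_{D_{jk}}(f(s)-r-V_j(s'))^2$.
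> 3. **Test values.** Remove each $j$ for which $L_{jk}(V_j)>L_{jk}(g)+4\beta$ for some $k$ and some $g\in\mathcal G$. Set $\mathcal G_{jk}=\{g\in\mathcal G:\sum_{D_{jk}}(g(s)-V_j(s))^2\le16\beta\}$.
> 4. **Test voters.** Repeat at most $R$ times, while $|\mathcal J|>n/2$:
>    - Draw $j$ uniformly from $\mathcal J$ and collect a batch of $b$ roll-outs of $\pi_j$. If their mean return is at least $v-\epsilon/2$, return $j$.
>    - Otherwise index the batch's transitions by $i$, put $c_{ik}=\tau\chi_k(z_i)/w(z_i)$, and remove each $k$ for which
>    $$Z_k:=\min_{g\in\mathcal G_{jk}}\sum_ic_{ik}\big(g(s_i)-r_i-V_j(s_i')\big)-\frac12\sum_ic_{ik}^2-\beta>0.$$

Step 4 asks each hypothesis $k$ to explain the shortfall of $j$ on the actions that $k$ voted for. The explanation must be close to $V_j$ on the survey. The expert always has such an explanation. By coverability, the hypotheses cannot all have one.

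The full algorithm performs $\lceil\log_2(1/\epsilon)\rceil$ steps of bisection on $v\in[0,1]$. It moves up after a success and down after a failure. It outputs the last hypothesis returned, or an arbitrary one if every call failed.

**Theorem 4.1.** *Under Assumption 3.1 and (1), with probability at least $1-\delta$ the output $j$ satisfies $J(\pi_j)\ge J(\pi_e)-2\epsilon$. The number of episodes is at most*
$$\Phi(m+Rb)=\tilde O\left(\frac{HW^2\,\log N\,\log(N|\mathcal G|)}{\epsilon^3}\right),$$
*where $\tilde O$ hides factors polylogarithmic in $W$, $1/\epsilon$, $1/\delta$ and $\log N$.*

In other words, a class that is adequate for evaluating one good policy is also adequate for finding an equally good one. The proof is in Appendix A.

Full completeness gives a rate proportional to $W/\epsilon^2$. The additional factor $W/\epsilon$ in Theorem 4.1 is necessary.

**Theorem 4.2.** *There are universal constants $c,C>0$ with the following property. Let $W\ge2$, $0<\epsilon\le1/4$ and $\Lambda:=\log_2(W/\epsilon)\ge C$. There is a family of two-action MDPs satisfying Assumption 3.1 and (1), with common hypotheses and a common class $\mathcal G$, such that*
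$$H=O(\Lambda),\qquad\log N=O(\Lambda),\qquad\log|\mathcal G|=O(\Lambda^2),\qquad J(\pi_e)=2\epsilon.$$
*For any learner that uses at most $cW^2/(\epsilon^3\Lambda^3)$ episodes, there is a member of the family on which its output satisfies $\mathbb E J(\hat\pi)\le\epsilon/2$. In particular, $J(\hat\pi)\ge J(\pi_e)-\epsilon$ has probability at most $1/2$.*

The learner may be randomized and may run or output any history-dependent policy. Taking $W=2$ and applying online-to-batch conversion rules out regret $\mathrm{poly}(W,H,\log N,\log|\mathcal G|)K^\gamma$ for every $\gamma<2/3$.

In the construction (Appendix B), a wrong hypothesis can be exposed without running it only where it and the expert both act. Up to logarithms, only an $\epsilon$ fraction of episodes matter, and each of those reaches this overlap with probability $(\epsilon/W)^2$.

### 4.2 Perfect e-stops

Call $\hat{\mathcal S}$ *invariant* if, from every state in it, $\pi_e$ stays in $\hat{\mathcal S}\cup\{s_{\rm term}\}$ almost surely. The exact support of the expert, which is the perfect e-stop of [1], is invariant.

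**Corollary 4.3.** *Suppose that a supervisor enforces an unknown invariant set $\hat{\mathcal S}\ni s_1$, and that Assumption 3.1 holds in $M$ at the states of $\hat{\mathcal S}$. Then Theorem 4.1 holds with $W$ measured in $\widehat M$ and returns measured in $M$.*

*Proof.* By invariance, the expert's transitions from $\hat{\mathcal S}$ are the same in $M$ and $\widehat M$. Hence Assumption 3.1 holds in $\widehat M$, and $J_{\widehat M}(\pi_e)=J_M(\pi_e)$. Apply Theorem 4.1 in $\widehat M$ and use $J_M\ge J_{\widehat M}$. ∎

The support set can be arbitrarily complicated. It need not belong to any class, and the learner never estimates it.

### 4.3 Imperfect e-stops

In the tabular analysis of [1], any superset of the expert's support is acceptable. With function approximation, a supervisor who intervenes too late can be very costly.

**Proposition 4.4.** *For every $H\ge6$ there is a family of two-action MDPs satisfying Assumption 3.1, with $N=2^H$, $|\mathcal G|=1$ and $W=4H$, in which one episode suffices to find an optimal policy. Each has a supervisor that never stops $\pi_e$, under which finding a policy with $J_M\ge J_M(\pi_e)-1/4$ with probability $2/3$ requires $\Omega(2^H)$ episodes in the worst case.*

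The proof (Appendix C) adapts the rich-observation combination lock of [20, 8]. It shows that invariance cannot be dropped from Corollary 4.3.

## 5 Learning with e-stops built from observation

A support set fitted to demonstrations is usually not invariant. It is known to the learner, however, so a model can account for it. We show that a model of the expert alone is enough.

Suppose that each hypothesis supplies a law $P_j(\cdot\mid s)$ for $(r,s')$ wherever $\pi_j(s)\neq\perp$. Let $V_j\in[0,1]$ be the value of $\pi_j$ under this law. Call hypothesis $e$ *correct* if $P_e(\cdot\mid s)$ is the true law after $(s,\pi_e(s))$ whenever $\pi_e(s)\ne\perp$. A hypothesis can stop at all states that it predicts it will never visit. It therefore suffices that the class contain the law of the expert's own trajectories.

**Theorem 5.1.** *Under (1), there is an algorithm whose returns $G_1,\dots,G_K$ satisfy, for every correct hypothesis $e$,*
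$$KJ(\pi_e)-\mathbb E\sum_{\ell=1}^KG_\ell=O\Big(\sqrt{WK\log N\,\log(3WK)}\Big).$$

The algorithm and proof are in Appendix D. The bound is optimal up to logarithms, since a $W$-armed bandit already forces regret $\Omega(\sqrt{WK})$ for $K\ge W$ [16].

**Corollary 5.2.** *Let $e$ be correct in $M$. Let $\hat{\mathcal S}\ni s_1$ be any known set, let $\xi$ be the probability that $\pi_e$ triggers its e-stop, and let $W$ satisfy (1) in $\widehat M$. Learning in $\widehat M$ achieves*
$$KJ_M(\pi_e)-\mathbb E\sum_{\ell=1}^KG_\ell\le K\xi+O\Big(\sqrt{WK\log N\,\log(3WK)}\Big).$$

*Proof.* Apply the e-stop to each $P_j$ and recompute $V_j$. Hypothesis $e$ is then correct in $\widehat M$, and $J_{\widehat M}(\pi_e)\ge J_M(\pi_e)-\xi$. ∎

This extends the trade-off of [1] between sub-optimality and learning regret to support sets with arbitrarily many states.

## 6 Types of assumptions and their tradeoffs

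The table gives the worst-case number of episodes under (1). The last three rows suppress polynomial factors in $H$ and logarithms.

| What the class contains | Episodes | Source |
|---|---|---|
| A good policy only | $2^{\Omega(H)}$ | The MDPs $\widehat M$ of Proposition 4.4; see also [8] |
| Backups along one good policy | $W^2/\epsilon^3$ | Theorems 4.1 and 4.2 |
| The transition law of one good policy | $W/\epsilon^2$ | Theorem 5.1 |
| Backups along all actions | $W/\epsilon^2$ | [2] |

The faster rate of the last row can require a much larger class. In Appendix B, backups off the expert's domain involve arbitrary functions on a finite field $\mathbb F$. A class containing them all has log-size at least $|\mathbb F|\log|\mathbb F|$. The backups along the expert need log-size only $O(H\log|\mathbb F|)$.

## 7 Conclusions

Exploration under coverability needs Bellman completeness for only one good policy. The cost of this weaker assumption is a factor $W/\epsilon$, up to horizon and logarithmic factors, and a model of that same policy removes the cost.

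The results are statistical: the algorithms enumerate their classes, and the expert is deterministic. We have not determined the optimal dependence on $H$ and $\log N$ in Theorem 4.1. Our lower bound uses an auxiliary class $\mathcal G$ and coverability of the given policies. It leaves open whether faster rates are possible with a single closed class, or when all policies are coverable.

## References

[1] S. Ainsworth, M. Barnes, S. Srinivasa. Mo′ states mo′ problems: Emergency stop mechanisms from observation. NeurIPS, 2019.

[2] T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.

[3] C. Jin, Q. Liu, S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. NeurIPS, 2021.

[4] P. Amortila, D. Foster, N. Jiang, A. Sekhari, T. Xie. Harnessing density ratios for online reinforcement learning. arXiv:2401.09681, 2024.

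[5] P. Amortila, D. Foster, A. Krishnamurthy. Scalable online exploration via coverability. arXiv:2403.06571, 2024.

[6] Z. Mhammedi, D. Foster, A. Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.

[7] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.

[8] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? NeurIPS, 2023.

[9] A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

[10] G. Li, Y. Liang, H. Shan, X. Wang, Z. Chen, J. Xin. When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity. arXiv:2612.24588, 2026.

[11] W. Sun, A. Vemula, B. Boots, J. A. Bagnell. Provably efficient imitation learning from observation alone. ICML, 2019.

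[12] Y. Song, J. A. Bagnell, A. Singh. Hybrid reinforcement learning from offline observation alone. ICML, 2024.

[13] E. Pronovost, K. Khetarpal, S. Srinivasa. The geometry of learning to avoid interventions. arXiv:2602.03825, 2026.

[14] A. Appel, V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.

[15] A. Antos, C. Szepesvári, R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. Machine Learning, 2008.

[16] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.

[17] Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. STOC, 1997.

[18] A. Beygelzimer, J. Langford, L. Li, L. Reyzin, R. Schapire. Contextual bandit algorithms with supervised learning guarantees. AISTATS, 2011.

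[19] T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM Journal on Mathematics of Data Science, 2022.

[20] A. Sekhari, C. Dann, M. Mohri, Y. Mansour, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS, 2021.

# Appendix

## A Proof of Theorem 4.1

We use three standard inequalities. Let $(\zeta_i)$ be a martingale difference sequence of bounded length, with each term conditionally confined to an interval of length $2$. Let $(c_i)$ be predictable, and let $X_1,\dots,X_\ell\in[0,B]$ be i.i.d. Each of the following holds with probability at least $1-\exp(-\beta)$:
$$\sum c_i\zeta_i\le\tfrac12\sum c_i^2+\beta,\tag{2}$$
$$\sum X_i\le2\ell\,\mathbb EX_1+B\beta,\tag{3}$$
$$\ell\,\mathbb EX_1\le2\sum X_i+2B\beta.\tag{4}$$
They follow from the exponential Markov inequality, using Hoeffding's lemma for (2), and $\exp(x)\le1+2x$ and $\exp(-x)\le1-x/2$ on $[0,1]$ for (3) and (4).

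We apply these bounds and Hoeffding's inequality conditionally on the past, at most $3N^2|\mathcal G|$ times per survey and $5N^2|\mathcal G|$ times per batch. There are at most $\Phi$ phases in total. By the choice of $\beta$, all applications in Steps 1–4 hold together with probability at least $1-\delta/2$.

**Step 1: a returned policy is good.** Stopping cannot increase the return, and $b\ge2\beta/\epsilon^2$. Hoeffding's inequality therefore gives $J(\pi_j)\ge v-\epsilon$ whenever $j$ is returned.

In Steps 2–5 assume $v\le J(\pi_e)=V_e(s_1)$, so that initially $e\in\mathcal J$. We show that the call returns a policy.

**Step 2: the expert is never removed.** Suppose that $f_0(s)$ is the conditional mean of $r+V_j(s')$ on the pairs defining $D_{jk}$. Apply (2) with $\zeta_i=r_i+V_j(s_i')-f_0(s_i)$ and $c_i=(f-f_0)(s_i)/2$ on those pairs. Expanding the squares gives
$$L_{jk}(f)-L_{jk}(f_0)\ge\frac12\sum_{D_{jk}}(f-f_0)^2-4\beta.\tag{5}$$

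For $j=e$ and any $k$, we can take $f_0=V_e$ and any $f\in\mathcal G$. Thus $e$ passes the value test.

For $k=e$ and any $j$, we can take $f_0=g_j$ and $f=V_j$. If $j$ passes the value test, the left side of (5) is at most $4\beta$, and so $g_j\in\mathcal G_{je}$.

In a batch from such a $j$, the variable $g_j(s_i)-r_i-V_j(s_i')$ has conditional mean zero whenever $c_{ie}\ne0$. By (2), $Z_e\le0$.

**Step 3: most hypotheses are covered by the survey.** Within a phase, write $\langle a_k\rangle_k=\frac1n\sum_{k\in\mathcal J}a_k$ for the current $\mathcal J$.

Let $h_j^0$ denote hitting probabilities under the e-stop used in the survey. Let $\bar h$ be their average over the $n$ hypotheses present at that time. Let $\tilde h_j$ denote hitting probabilities under the current e-stop. Votes only decrease during a phase, so
$$\tilde h_j\le h_j^0\le h_j\le\mu\chi_j.$$

For $g\in\mathcal G$, put $u_{jg}=(V_j-g)_+\in[0,1]$. Apply (4) with $B=H$ to the per-episode sum of $\chi_j\chi_ku_{jg}^2$, for every $(j,k,g)$. For $g\in\mathcal G_{jk}$ this gives
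$$\sum_z\bar h\,\chi_j\chi_k\,u_{jg}^2\le\frac{32\beta+2H\beta}m\le\alpha:=\frac{34H\beta}{m}.\tag{6}$$

With the convention $0/0=0$, define
$$\kappa_j=\sum_z\frac{h_j(z)}{w(z)}+\sum_z\frac{\tilde h_j(z)^2}{\bar h(z)}.$$
Pointwise, $\langle h_j\rangle_j\le\mu w$ and $\langle\tilde h_j^2\rangle_j\le\mu\bar h$. Hence $\langle\kappa_j\rangle_j\le2W$.

Call $j$ *typical* if $\kappa_j\le8W$. While $|\mathcal J|>n/2$, Markov's inequality shows that a uniform member of $\mathcal J$ is typical with probability at least $1/2$. For typical $j$, our parameters give
$$\tau\kappa_j\le\epsilon/32,\qquad\sqrt{\kappa_j\alpha/\tau}\le\epsilon/32.\tag{7}$$

**Step 4: a typical batch that does not return removes at least $2\tau n$ hypotheses.** Let $j$ be typical, and put $\Delta_i=V_j(s_i)-r_i-V_j(s_i')$.

A roll-out triggers the voting e-stop with probability at most $\sum_{z:w(z)<\tau}h_j(z)\le\tau\kappa_j$. By (3) and (7), at most $b\epsilon/16+\beta$ roll-outs do so.

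Within a roll-out, the $\Delta_i$ sum to $V_j(s_1)$ minus the return minus the value of $V_j$ at the final state. That last value is zero unless the voting e-stop fired, and it is always at most $1$. Since $V_j(s_1)\ge v$ and the mean return is below $v-\epsilon/2$,
$$\sum_i\Delta_i\ge\frac{b\epsilon}2-\frac{b\epsilon}{16}-\beta.\tag{8}$$

Every executed pair has $\tau/w\le1$. Applying (3) with $B=H$ gives
$$\sum_i\frac{\tau}{w(z_i)}\le\frac{b\epsilon}{16}+H\beta,\tag{9}$$
and, for every $k$ and $g$,
$$\sum_ic_{ik}u_{jg}(s_i)\le2b\tau\sum_z\frac{\tilde h_j\chi_ku_{jg}}{w}+H\beta.$$

On the support of $\tilde h_j$ we have $\chi_j=1$, $\bar h>0$ and $w\ge\tau$. Apply Cauchy–Schwarz over $z$ using (6), and then over $k$ using $\langle\chi_k\rangle_k=w$:
$$\Big\langle\max_{g\in\mathcal G_{jk}}\sum_z\frac{\tilde h_j\chi_ku_{jg}}w\Big\rangle_k
\le\Big\langle\Big(\alpha\sum_z\frac{\tilde h_j^2\chi_k}{\bar hw^2}\Big)^{1/2}\Big\rangle_k
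\le\Big(\alpha\sum_z\frac{\tilde h_j^2}{\bar hw}\Big)^{1/2}\le\sqrt{\frac{\kappa_j\alpha}\tau}.$$
By (7), it follows that
$$\Big\langle\max_{g\in\mathcal G_{jk}}\sum_ic_{ik}u_{jg}(s_i)\Big\rangle_k\le\frac{\tau b\epsilon}{16}+H\beta.\tag{10}$$

Now $g(s_i)-r_i-V_j(s_i')\ge\Delta_i-u_{jg}(s_i)$. Also $\langle c_{ik}\rangle_k=\tau$ and $\langle c_{ik}^2\rangle_k=\tau^2/w(z_i)$. Combining (8)–(10) with $H\beta\le\tau b\epsilon/64$,
$$\langle Z_k\rangle_k\ge\tau b\epsilon\Big(\frac12-\frac1{16}-\frac1{16}-\frac1{32}\Big)-4H\beta\ge\frac{\tau b\epsilon}4.$$

On the other hand, $V_j\in\mathcal G_{jk}$ and $\Delta_i\le1$. So (9) gives $Z_k\le b\epsilon/8$ for every $k$. At least $2\tau n$ members of $\mathcal J$ must therefore have $Z_k>0$.

**Step 5: each phase returns or halves $\mathcal J$.** If a phase does neither, it runs all $R$ batches. Each batch is typical with conditional probability at least $1/2$. Padding with fair coins when a phase ends early, the number of typical batches dominates a $\mathrm{Binomial}(R,1/2)$ variable.

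By (4), with probability at least $1-\delta/(2\Phi)$ this number is at least
$$R/4-\log(2\Phi/\delta)\ge1/(2\tau).$$
Step 4 would then remove at least $n$ hypotheses, a contradiction. A union bound over phases costs another $\delta/2$.

After $\lfloor\log_2N\rfloor+1$ halvings, $\mathcal J$ would be empty. Since $e$ is never removed, the call returns a policy.

**Step 6: bisection.** The search interval $[v_-,v_+]$ always satisfies $J(\pi_e)\le v_+$, and the current output has value at least $v_--\epsilon$. At the end $v_+-v_-\le\epsilon$, which gives the claimed accuracy. Each phase uses at most $m+Rb$ episodes. ∎

## B Proof of Theorem 4.2

Set
$$d=\lceil4\Lambda\rceil,\quad N=2^d,\quad p=4\epsilon,\quad\rho=\frac{8dp}W,\quad K=\Big\lfloor\frac{W^2}{1024\,p^3d^3}\Big\rfloor,$$
and let $\mathbb F$ be the field with $N^3$ elements. For large $\Lambda$ we have $\rho\le1/2$ and $K=\Theta(W^2/(\epsilon^3\Lambda^3))$. Also $K\le2^{3\Lambda}$, so $(K+1)/N\to0$ as $\Lambda\to\infty$.

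**The environments.** *Nodes* are binary strings of length at most $d$, and *leaves* are those of length $d$. An environment is specified by the following secrets, drawn independently and uniformly:

- a leaf $e$;
- a function $\phi_u:\mathbb F\to\mathbb F$ for each node $u$;
- a polynomial $\theta_j$ over $\mathbb F$ of degree at most $2d$ for each leaf $j\ne e$.

From $s_1$, either action ends the episode with probability $1-p$. Otherwise the agent enters the *first tree* at depth $0$.

At depth $t$, each node $u$ of length $t$ has a mark $\sigma_u\in\{-,0,+\}$. The root has mark $-$. In each episode, every other node has an independent *coin*, equal to $+$ or $-$ with probability $\rho$ each, and to $0$ otherwise. When action $a\in\{0,1\}$ is taken, every node $ua$ inherits the mark of $u$, and every node $u(1-a)$ takes its own coin as its mark.

The state at depth $t$ is $(t,\alpha,(x_u)_{|u|=t})$. Here $\alpha$ is a fresh uniform element of $\mathbb F$, and the *tags* $x_u$ are drawn independently:
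$$x_u=\varnothing\ \text{ if }\sigma_u=0,\qquad x_u=\psi_u(\alpha)\ \text{ if }\sigma_u=+,\qquad x_u\sim\mathrm{Unif}(\mathbb F\setminus\{\psi_u(\alpha)\})\ \text{ if }\sigma_u=-.$$
We take $\psi_u=\theta_u$ if $t=d$, $u\neq e$ and $\sigma_e\ne0$, and $\psi_u=\phi_u$ otherwise. Given the secrets, the state determines the marks, so the process is an MDP.

From depth $d$, either action reveals a vector $y\in\{0,1\}^N$. For $j\ne e$ we set $y_j=\mathbb I\{\sigma_j=+\}$. The bit $y_e$ is a fresh fair coin if $\sigma_e\ne0$, and is $0$ otherwise.

The agent then takes $d$ actions in a *second tree*. Its states $(y,u)$ record $y$ and the actions $u$ taken in that tree. The final reward is $y_e$ if these actions spell $e$. All other rewards are zero. The horizon is $2d+2$.

We use the following fact. If the actions in the first tree spell the leaf $i$, then $\sigma_i=-$. Every other leaf $j$ carries the coin of $j_{1:t}$, where $t$ is the last position at which $j$ and $i$ differ. Since $j=j_{1:t}i_{t+1:d}$, **distinct leaves carry distinct coins**. The same holds at every depth.

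**The hypotheses.** There is one for each leaf $j$.

- At $s_1$, it plays $0$ and claims $p/2$.
- At depth $t$ of the first tree, if $x_{j_{1:t}}\ne\varnothing$, it claims $1/2$ and plays $j_{t+1}$ (or $0$ when $t=d$).
- At $(y,u)$, if $y_j=1$ and $u$ is a prefix of $j$, it claims $1$ and plays the next bit of $j$.

Everywhere else it stops. The claims of $e$ are exact, so $J(\pi_e)=p/2=2\epsilon$.

**Completeness.** Consider $\mathcal TV_j$ for $j\ne e$ at the pairs where $\pi_e$ acts.

- At $s_1$ it equals $p/2$.
- At depth $t<d$ it equals $V_j$ if $j_{t+1}=e_{t+1}$, and $\rho$ otherwise.
- At depth $d$ it equals $\mathbb I\{x_j=\theta_j(\alpha)\}$, because $\sigma_e\ne0$ there.
- In the second tree it is determined by $j$, $e$ and the state.

Let $\mathcal G$ contain the $V_j$ and these functions for all choices of $(j,e,\theta_j)$. Then $|\mathcal G|\le N+N^2|\mathbb F|^{2d+1}$, so $\log|\mathcal G|=O(d^2)$.

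**Coverability.** Under $\pi_j$, given entry, the marks at depth $t$ are i.i.d. coins conditioned on $\sigma_{j_{1:t}}=-$. Their law is at most $1/\rho$ times the product law. The law of the state given the marks does not depend on $j$. Each depth therefore contributes at most $2p/\rho$ to (1).

A hypothesis $j\ne e$ obtains $y_j=0$ on its own roll-outs, so only $\pi_e$ acts in the second tree. Thus
$$\sum_z\mu(z)\le1+\frac{2(d+1)p}\rho+pd\le1+\frac{4dp}\rho\le W.$$

**Indistinguishability.** Follow the $K$ training episodes by one test episode of the output policy, and force entry in the test episode. Let $\mathsf{Hit}$ be the event that the agent spells $e$ in either tree during these $K+1$ episodes. Averaging over the secrets,
$$\mathbb EJ(\hat\pi)\le p\,\mathbb P(\mathsf{Hit}).$$
We bound this probability through three changes to the process. In each, the underlying marks continue to drive the dynamics.

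*First change.* Draw the tags of $-$ marks uniformly from all of $\mathbb F$. This changes the law by at most $2N(K+1)/|\mathbb F|$ in total variation. The secret functions are now evaluated only for $+$ marks.

*Second change.* Make every nonempty tag independent and uniform. To compare the processes, draw all entry decisions, coins and values $\alpha$ in advance. Define two bad events:

- $B_1$: two of the values $\alpha$ coincide. This has probability at most $(K+1)^2(d+1)^2/|\mathbb F|$.
- $B_2$: for some $j\ne e$, more than $2d$ training episodes enter and have nonzero coins at two distinct nodes, one on the path to $j$ and one on the path to $e$.

For fixed $j$, an episode has the property in $B_2$ with probability at most $q=4pd^2\rho^2$, and $Kq\le d/4$. Hence
$$\mathbb P(B_2)\le N\binom K{2d}q^{2d}\le2^d\Big(\frac{3Kq}{2d}\Big)^{2d}\le\Big(\frac9{32}\Big)^d.$$

Before a hit, evaluating $\theta_j$ requires $\sigma_j=+$ and $\sigma_e\ne0$. The spelled leaf is then neither $j$ nor $e$, so these marks are two distinct coins. Outside $B_1\cup B_2$, each $\theta_j$ is therefore evaluated at most $2d+1$ times before a hit, counting the test episode. Moreover, every secret function is evaluated at distinct points.

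By polynomial interpolation for $\theta_j$, and by definition for $\phi_u$, each such value is uniform given the earlier ones. The second change thus alters $\mathbb P(\mathsf{Hit})$ by at most $\mathbb P(B_1\cup B_2)$.

*Third change.* Set $y_e=\mathbb I\{\sigma_e=+\}$ and set all rewards to zero. After the second change, the first tree reveals only which marks are nonzero. Given this information and a spelled leaf $i\ne e$, the signs of the nonzero leaves other than $i$ are independent fair coins. The law of $y$ is therefore unchanged before a hit. Rewards before a hit were already zero. So $\mathbb P(\mathsf{Hit})$ is unchanged.

In the final process, the transcript is independent of $e$, and at most $2(K+1)$ leaves are spelled. In the original process, therefore,
$$\mathbb P(\mathsf{Hit})\le\frac{2(K+1)}N+\frac{2N(K+1)+(K+1)^2(d+1)^2}{N^3}+\Big(\frac9{32}\Big)^d\le\frac18$$
for large $\Lambda$. Some choice of secrets then has $\mathbb EJ(\hat\pi)\le p/8=\epsilon/2$. Markov's inequality gives the last claim. ∎

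## C Proof of Proposition 4.4

Draw $e\in\{0,1\}^H$ uniformly. The initial state is good. Each later layer has $2S$ states, split uniformly at random into $S$ good and $S$ bad ones.

At step $t<H$, playing $e_t$ in a good state leads to a uniform good state. Every other move leads to a uniform bad state. At step $H$, action $e_H$ earns $1$ in every state. All other rewards are zero.

The hypotheses are the $2^H$ action strings, each claiming value $1$ at all nonterminal states. Assumption 3.1 holds with $\mathcal G$ consisting of this one function, and (1) holds with $W=4H$. One episode reveals $e_H$, which determines an optimal policy.

Now let the supervisor exclude exactly the bad states of layer $H$. The expert is never stopped. The learner reaches the last decision only by playing $e_{1:H-1}$.

Fix $K\le2^{H-1}/16$ episodes. As $S\to\infty$, the observed labels can be coupled, with probability tending to $1$, to independent uniform labels. The probability of ever reaching the last decision is therefore at most $1/16+o(1)$.

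Otherwise the transcript is independent of $e_H$. With the other secrets fixed, a policy's values in $M$ for the two choices of $e_H$ sum to at most $1$. It has value at least $3/4$ for at most one of them. The success probability is thus at most $1/2+1/16+o(1)<2/3$. ∎

## D Proof of Theorem 5.1

Fix $\eta\in(0,1]$. The algorithm maintains a distribution $p$ over hypotheses, initially uniform and fixed within each episode. Write $o=(r,s')$ and $Y_j(o)=r+V_j(s')\in[0,2]$. Write $P_kf$ for the mean of $f(o)$ under $P_k(\cdot\mid s)$. In particular, $P_jY_j=V_j(s)$.

**The algorithm.** Draw $i\sim p$ and follow $\pi_i$. At a pair $z=(s,\pi_i(s))$, define
$$w=\sum_kp(k)\chi_k(z),\qquad\bar P=\frac1w\sum_kp(k)\chi_k(z)P_k.$$
For each $j$ with $\chi_j(z)=1$, let $\gamma_j=V_j(s)-\bar PY_j$. This is the amount by which its claim exceeds the consensus. Put
$$B=\{j:\chi_j(z)=1,\ \gamma_j\ge\gamma_i\},\qquad F=\sum_{j\in B}\frac{p(j)}{p(B)}Y_j,\qquad\lambda_i(z)=\frac\eta{p(B)}.$$

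Trigger an e-stop just before the sum of $\lambda_i$ along the roll-out would exceed $1/48$. Otherwise act and observe $o$. Each $k$ with $\chi_k(z)=1$ receives the payoff
$$x_k=\frac{\eta\,\mathbb I\{k\in B\}}{p(B)}\big(Y_k(o)-P_kY_k\big)+\frac\eta w\big((Y_i-F)(o)-P_k(Y_i-F)\big),$$
and the others receive $0$. We have
$$|x_k|\le c_k:=\frac{2\eta\,\mathbb I\{k\in B\}}{p(B)}+\frac{4\eta\chi_k(z)}w\le6\lambda_i(z).$$

Let $X_k$ and $S_k$ be the sums of $x_k$ and $c_k^2$ over the episode. The e-stop ensures $|X_k|\le1/8$ and $S_k\le1/64$. Update
$$p'(k)\propto p(k)U_k,\qquad U_k=1+\eta V_k(s_1)+X_k+4S_k>0.$$

**A correct hypothesis gains weight.** Expectations below are conditional on the preceding episodes. If $e$ is correct, its payoffs are martingale differences. Hence $\mathbb EX_e=0$ and $\mathbb EX_e^2\le\mathbb ES_e$. Moreover,
$$(U_e-1)^2\le3\eta^2+3X_e^2+48S_e^2\le3\eta^2+3X_e^2+S_e.$$
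Using $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,
$$\mathbb E\log U_e\ge\eta J(\pi_e)-3\eta^2.\tag{11}$$

**The total weight is controlled by the return.** When the payoffs are averaged, the terms $F(o)$ cancel. For every outcome $o$,
$$\sum_kp(k)x_k=\eta\Big(Y_i(o)-\bar PY_i-\sum_{j\in B}\frac{p(j)}{p(B)}\gamma_j\Big)\le\eta\big(Y_i(o)-V_i(s)\big),$$
because $\gamma_j\ge\gamma_i$ on $B$. Also $\sum_kp(k)c_k=6\eta$, so $\sum_kp(k)c_k^2\le36\eta\lambda_i(z)$.

Let $G$ be the episode's return. Let $\Gamma$ be the sum of $\min\{1,\lambda_i\}$ along the roll-out of $\pi_i$, continued without the algorithm's e-stop. The executed values of $\lambda_i$ sum to at most $\Gamma$, and $\mathbb I\{\text{e-stop}\}\le48\Gamma$. Telescoping gives
$$\sum_kp(k)U_k-1\le\eta\Big(\sum_kp(k)V_k(s_1)-V_i(s_1)+G+48\Gamma+144\Gamma\Big).$$
The first two terms cancel in expectation over $i\sim p$.

To bound $\mathbb E\Gamma$, fix $z$ and sort the hypotheses that vote for it by decreasing $\gamma_j$. The mass $p(B)$ associated with $i$ is at least the cumulative mass through $i$. Therefore
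$$\sum_ip(i)\chi_i(z)\min\{1,\lambda_i(z)\}\le\int_0^1\min\{1,\eta/u\}\,du=\eta(1+\log(1/\eta)).$$
Since $h_i\le\mu\chi_i$, we get $\mathbb E\Gamma\le W\eta(1+\log(1/\eta))$. Using $\log x\le x-1$,
$$\mathbb E\log\sum_kp(k)U_k\le\eta\,\mathbb EG+192\eta^2W(1+\log(1/\eta)).\tag{12}$$

**Conclusion.** Subtracting (12) from (11) bounds the expected increase in $\log p(e)$ from below. The total increase over all episodes is at most $\log N$. Hence
$$KJ(\pi_e)-\mathbb E\sum_{\ell=1}^KG_\ell\le\frac{\log N}\eta+195\,\eta KW(1+\log(1/\eta)).$$
Take $\eta=\sqrt{\log N/(KW\log(3KW))}$. If this exceeds $1$, the claim follows instead from the trivial regret bound $K$. ∎
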